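# Near-optimal planning for hybrid systems with state-triggered switching, for almost every guard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted optimal control of discrete-time systems that have continuous and discrete inputs, and whose dynamics and rewards jump when the state crosses a guard surface. The state space is bounded and each mode is Lipschitz, but no transversality, controllability or clearance is assumed. No planner has a uniform convergence rate on this class, even if a flat guard is randomly shifted and tilted. We prove that an arbitrarily small, time-invariant, multiscale random perturbation of the guard restores a rate from any fixed initial state. The rate therefore holds for almost every guard, in the sense of prevalence. For a $C^1$ perturbation and $n$ simulations, a parameter-free search has loss at most $\exp(-\kappa\sqrt{\log n})$. This improves to $n^{-\kappa/\log\log n}$ when the modes amplify errors at most polynomially. For smoother perturbations the rate drops to $(\log n)^{-\kappa}$. Lower bounds for all planners show that the last two rates are worst-case optimal up to the value of $\kappa$. The main step is to show that near-optimal trajectories can stay a quantifiable distance away from the guard.

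*Key words:* Optimal control; planning; hybrid systems; state-triggered switching; near-optimality analysis; smoothed analysis

## 1 Introduction

We consider infinite-horizon optimal control of nonlinear systems that switch in two ways. The controller selects a discrete input together with a continuous one. In addition, the plant changes mode by itself whenever a guard function of the state changes sign. Impacts, dry friction, relays and protective shutdowns all produce switches of this second kind.

Lal, Morărescu, Daafouz and Buşoniu [12] gave convergence rates for optimistic planning (OP) with switches of the first kind. Their model may depend arbitrarily on the discrete input, but it must be Lipschitz in the state. When their branching factor exceeds one, the loss after $n$ simulations has the form $\exp(-\kappa\sqrt{\log n})$. We ask whether such guarantees survive state-triggered switching.

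The obstacle is that every good trajectory may have to pass extremely close to a guard. Guarantees for hybrid planning usually exclude this by assuming a good trajectory with positive *clearance* from the guards. That is an assumption on the unknown solution. Moreover, a rate requires knowing how fast the clearance shrinks as the required accuracy grows.

Our main result, Theorem 9, **proves such a clearance bound for every bounded system with Lipschitz modes, every fixed initial state, and almost every guard.** We add to the guard a small random function of class $C^s$, which is drawn once and never changes. The dynamics and rewards of the modes are not perturbed. Theorems 10 and 12 then give the following bounds on the expected loss. The lower bounds apply to every planner, in the worst case over nominal systems. The constants $\kappa,C>0$ depend on the discount factor, the dimensions and the other parameters of the class.

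| Guard perturbation | Modes | Upper bound | Lower bound |
|---|---|---|---|
| $C^1$ | polynomial error growth | $n^{-\kappa/\log\log n}$ | $n^{-C/\log\log n}$ |
| $C^1$ | Lipschitz | $e^{-\kappa\sqrt{\log n}}$ | $n^{-C/\log\log n}$ |
| $C^s$, $s>1$ | Lipschitz | $(\log n)^{-\kappa}$ | $(\log n)^{-C}$ |
| affine, or none | Lipschitz | constant | constant |

The second row recovers the form of the rate in [12] for discontinuous systems. It needs no condition linking the discount factor to the Lipschitz constant, although unlike [12] it needs a bounded state space. We do not know whether this row is sharp. The first and third rows show that the budget needed for accuracy $\varepsilon$ jumps from nearly polynomial in $1/\varepsilon$ to exponential in a power of $1/\varepsilon$ as soon as $s>1$.

The difficulty comes from time invariance. A trajectory can return almost to an earlier state, but on the other side of the guard. Moving the guard then helps one visit and harms the other. We show that optimality allows one of the two visits to be removed. Close returns can therefore contribute little value, and this compensates for the weakness of the perturbation at small scales.

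The closest planning results are those for forward search with pruning [1], [13], [15], [4] and for hybrid systems [19], [6]. Their optimality guarantees rely on clearance or margin conditions. Our search algorithm belongs to this family, and we claim no novelty for its design. Symbolic methods give convergent bounds for very general optimal control problems [17], and safety verification terminates on robust hybrid systems [5], [16]. To our knowledge, none of these works quantifies the robustness of a typical system.

Our use of random perturbations follows smoothed analysis [18]. In particular, Beier and Vöcking [2] bound the slack of optimal solutions under random constraints in binary optimization. The notion of "almost every" is prevalence [9], where close returns are a known difficulty [11]. Our proofs use policy improvement [7], the shift stability of exponential noise [10], and the idea behind the bound on the influence of a Boolean formula by its width [14].

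Section 2 states the problem and Section 3 reviews the relevant planners. Section 4 gives the algorithms, which are analyzed in Section 5. Section 6 constructs the hard systems, and Section 7 concludes. All proofs are in the supplementary material that follows the references.

## 2 Problem statement

The state is $x\in X\subseteq[-1,1]^m$, and the action is $u=(c,d)\in U=[0,1]^q\times\{0,\dots,p\}$. Vector norms are maximum norms. A guard $g:[-1,1]^m\to\mathbb R^G$ determines the mode $\mu(x)=\operatorname{sign}g(x)\in\{-1,1\}^G$. The sign is taken componentwise, with $\operatorname{sign}0=1$. Each mode $\mu$ has dynamics $f_\mu$ and reward $\rho_\mu$. From a fixed initial state $x_0$, an action sequence $\mathbf u$ produces

$$x_{k+1}=f_{\mu(x_k)}(x_k,u_k),\qquad v(\mathbf u)=\sum_{k=0}^\infty\gamma^k\rho_{\mu(x_k)}(x_k,u_k), \tag{1}$$

where $\gamma\in(0,1)$. Let $v^*=\sup_{\mathbf u}v(\mathbf u)$. A planner simulates at most $n$ transitions and returns a sequence $\hat{\mathbf u}$. Its loss is $v^*-v(\hat{\mathbf u})$.

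**Assumption 1.** *For every mode, $f_\mu:X\times U\to X$ and $\rho_\mu:X\times U\to[0,1]$. For fixed $d$, these maps are Lipschitz with constants $L_f$ and $L_\rho$ with respect to $\|x-x'\|+\|c-c'\|$.*

Different modes need not agree on the guard. For instance, a constraint whose violation ends all rewards is a mode that leads to an absorbing state.

Let $\Gamma_K\ge1$ bound the Lipschitz constant of every composition of at most $K$ maps $f_\mu(\cdot,u)$. We can always take $\Gamma_K\le\max(1,L_f)^K$. The modes have *polynomial growth* if $\Gamma_K\le(K+1)^\beta$ for some $\beta$. This holds, for example, if they are nonexpansive in a common norm.

To describe the perturbation, fix a smooth function $\psi\ge0$ supported in $(-1,1)^m$ whose integer translates sum to one.

**Assumption 2.** *The guard is $g=g^0+b$, where $g^0$ is any $L_g$-Lipschitz function and*

$$b_\ell(x)=\sum_{j\ge1}\lambda_j\sum_{\alpha\in\{-2^j,\dots,2^j\}^m}\xi_{\ell,j,\alpha}\,\psi(2^jx-\alpha),\qquad \lambda_j=\sigma\,2^{-sj}j^{-3}, \tag{2}$$

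*for $\ell=1,\dots,G$. Here $s\ge1$, $\sigma\in(0,1]$, and the coefficients $\xi_{\ell,j,\alpha}$ are independent with density $e^{-|t|}/2$.*

We call the terms with a given $j$ *layer $j$*. Almost surely the coefficients of layer $j$ are $O(j)$, so the series converges in $C^s$. For noninteger $s$, this denotes the Hölder space. The norm of $b$ is proportional to $\sigma$, which may be arbitrarily small.

Throughout, $\kappa$ and $C$ denote positive constants. These constants, and the meaning of "large", depend only on $\gamma,m,q,p,G,L_f,L_\rho,L_g,s,\sigma,\psi$ and on any exponents fixed in the statement at hand.

**Definition 3.** A *run* of length $K'$ is a sequence $(x_k,u_k,\mu_k)_{k<K'}$ that starts at $x_0$ and obeys $x_{k+1}=f_{\mu_k}(x_k,u_k)$, with freely chosen modes. Its value is $\sum_{k<K'}\gamma^k\rho_{\mu_k}(x_k,u_k)$, and its *clearance* is $\min_{k,\ell}\mu_{k,\ell}\,g_\ell(x_k)$. Let $V_K(\eta)$ be the supremum of the values of runs with length at most $K$ and clearance greater than $\eta$. The *clearance gap* is

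$$\Delta_K(\eta)=V_K(-\eta)-V_K(\eta),\qquad\eta>0. \tag{3}$$

Suprema over empty sets are zero. A run with positive clearance is a true trajectory of (1), and every true trajectory has nonnegative clearance. Hence

$$V_K(\eta)\le v^*\le V_K(-\eta)+\frac{\gamma^K}{1-\gamma}. \tag{4}$$

The gap compares a controller that may violate the guards by $\eta$ with one that must respect them with margin $\eta$. Our task is to show that it is small.

## 3 Previous planning algorithms

OP for discrete inputs [8] explores a tree of action sequences and needs no continuity. OP for continuous inputs [3], and its hybrid-input extensions OPHIS and SOPHIS [12], refine boxes of sequences. Their analysis bounds the variation of $v$ over a box by a quantity that vanishes as the box shrinks. For (1) this fails, because an arbitrarily small box can contain sequences that trigger different modes.

Forward search with pruning [1], [13], [15] keeps the best of several trajectories that end near each other. It can follow any run whose clearance exceeds the accumulated rounding error. Its guarantee is therefore relative to $V_K(\eta)$, and a bound on (3) is what turns it into a guarantee relative to $v^*$.

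## 4 Algorithms

### 4.1 Merged forward search

Merged forward search (MFS) uses a resolution $2^{-H}$ for both states and continuous actions.

> **Algorithm 1** MFS
>
> **input** state $x_0$, simulator of (1), integer $H$
>
> 1. Partition $[-1,1]^m$ and $[0,1]^q$ into cubes of side $2^{-H}$. A grid action consists of the center of an action cube and any discrete input.
> 2. At depth 0, keep one node with state $x_0$ and value 0.
> 3. For $k=0,\dots,H-1$:
>    - Simulate every grid action from every node kept at depth $k$, adding $\gamma^k$ times the reward to the value of the node.
>    - In each state cube that is reached, keep one child of largest value.
>
> **output** the largest value $\hat v$ at depth $H$, and its sequence $\hat{\mathbf u}$, continued arbitrarily

States are never rounded, so each node is a true trajectory. MFS makes at most $H(p+1)2^{m(H+1)+qH}$ simulations. Given $n$, we take the largest affordable $H$, which satisfies $H\ge\kappa\log n$ for large $n$.

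### 4.2 Optimistic search

An upper bound on $v^*$ requires more information. Suppose that we can evaluate $g$ and each mode separately, and that we know $L_f$, $L_\rho$ and the Lipschitz constant $\operatorname{Lip}(g)$. For $1\le K\le H$, let

$$E_K=(L_f+2)^K2^{-H}.$$

Run the same search for $K$ steps, but at state $x$ try every mode $\mu$ that satisfies $\min_\ell\mu_\ell\, g_\ell(x)\ge-\operatorname{Lip}(g)E_K$. Let $\bar v_K$ be the best value found, and set

$$B_K=\bar v_K+\frac{L_\rho E_K+\gamma^K}{1-\gamma},\qquad B^*=\min_{K\le H}B_K .$$

These searches cost at most $2^GH$ times the bound for MFS. We still have $H\ge\kappa\log n$ when they are charged to the budget.

### 4.3 Discussion of the algorithms

MFS alone needs no Lipschitz constants, guard values or mode labels. Neither algorithm uses $s$ or $\sigma$.

In receding horizon, the controller should store the unused part of its plan, and replace it only by a plan of larger simulated value. The closed-loop value is then at least the first $\hat v$. Thus the guarantees below are needed only at $x_0$.

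## 5 Analysis

Section 5.1 reduces near-optimality to the clearance gap. Section 5.2 gives two ways of modifying a solution, and Section 5.3 combines them to bound the gap. The convergence rates follow in Section 5.4.

### 5.1 Near-optimality in terms of the gap

The first result is deterministic.

**Lemma 4.** *Under Assumption 1, for any Lipschitz guard, any $K\le H$ and any $\eta>\operatorname{Lip}(g)E_K$,*

$$\hat v\le v(\hat{\mathbf u})\le v^*\le B_K\le\hat v+\Delta_K(\eta)+\frac{2L_\rho E_K+\gamma^K}{1-\gamma}.$$

In particular, the interval $[\hat v,B^*]$ contains $v^*$ for every Lipschitz guard. Randomness is needed only to show that the interval shrinks.

### 5.2 Close returns and separated solutions

Removing a close return produces a path with a small jump, and possibly a cycle. We therefore enlarge the class of runs.

**Definition 5.** A *graph* $\omega$ consists of finitely many nodes $i$ with labels $(y_i,u_i,\mu_i)\in X\times U\times\{-1,1\}^G$, a start node $i_0$, and a successor $\nu(i)$ for each node. A successor is either a node or a terminal symbol $\bot$. We use four quantities:

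- The *value* $W(\omega)$ is the discounted sum of the rewards $\rho_{\mu_i}(y_i,u_i)$ along the path from $i_0$. This path either reaches $\bot$ or continues forever.
- The *defect* $\tau(\omega)$ is the largest of $\|x_0-y_{i_0}\|$ and the numbers $\|f_{\mu_i}(y_i,u_i)-y_{\nu(i)}\|$ with $\nu(i)\ne\bot$.
- The *clearance* is $\operatorname{cl}(\omega)=\min_{i,\ell}\mu_{i,\ell}\,g_\ell(y_i)$.
- The *separation* is the smallest distance $\|y_i-y_{i'}\|$ between nodes with different modes. It is infinite if there are no such nodes.

Only the clearance depends on the guard. A run is a graph with zero defect.

**Lemma 6.** *Suppose two nodes of a graph are at distance $r$. Then one of them can be deleted so that the value and the clearance do not decrease, and the defect increases by at most $r$.*

For two visits along a trajectory, this says that either skipping the loop between them or repeating it forever is at least as good as traversing it once.

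The next lemma treats graphs that have no close returns at a given scale. Fix a horizon $K$ and put $w=2^mGK$.

**Lemma 7.** *Under Assumption 2, condition on all layers except layer $j$. Take any family of graphs with at most $K$ nodes and separation at least $2^{1-j}$. Give them bounded weights $a_\omega\ge0$ and thresholds $t_\omega\in\mathbb R$. Suppose that the family, weights and thresholds do not depend on layer $j$. Define*

$$F(\delta)=\sup\{a_\omega:\operatorname{cl}(\omega)>t_\omega-\delta\}.$$

*Then, for every $\delta\ge0$,*

$$\mathbb E[F(\delta)-F(0)]\le\frac{w\delta}{\lambda_j}\,\mathbb E F(\delta). \tag{5}$$

The bound depends neither on the number of graphs nor on the number of coefficients in the layer. It is also relative to $\mathbb EF(\delta)$. We will choose as weight the advantage of a graph over graphs with fewer nodes. By Lemma 6, this advantage is small when the separation is small, which offsets the factor $1/\lambda_j$.

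### 5.3 Bound on the clearance gap

Let $\Omega$ be the event that $|\xi_{\ell,j,\alpha}|\le K^3j$ for all coefficients. For large $K$, a union bound gives

$$\pi:=\frac{\mathbb P(\Omega^c)}{1-\gamma}\le\frac{G}{1-\gamma}\sum_{j\ge1}(2^{j+1}+1)^me^{-K^3j}\le Ce^{-K^3}. \tag{6}$$

On $\Omega$, layer $j$ is bounded by $K^32^{-j}$ and has Lipschitz constant at most $CK^3j^{-2}$. Hence $\operatorname{Lip}(g)\le CK^3$ once $K^3\ge L_g$. Set $\Lambda=C_1K^4\Gamma_K$, with the constant $C_1$ large enough that on $\Omega$

$$\Lambda\ge\max\Big\{K^3,\ \frac1{1-\gamma},\ K\Gamma_K\operatorname{Lip}(g),\ \frac{K\Gamma_KL_\rho}{1-\gamma}\Big\}. \tag{7}$$

We charge each graph $\Lambda\tau$ for its defect, in both value and clearance. For $0\le h\le K$ and $\eta\in\mathbb R$, define

$$\Phi_h(\eta)=\sup\{(W-\Lambda\tau)_+:\ \omega\text{ has at most }h\text{ nodes and }\operatorname{cl}>\Lambda\tau-\eta\}, \tag{8}$$

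with $\Phi_0=0$. Its average sensitivity to the guard is measured by

$$R_h(\delta)=\delta+\sup_{\eta\in\mathbb R}\mathbb E[\Phi_h(\eta+\delta)-\Phi_h(\eta)].$$

The function $R_h$ is nondecreasing and subadditive, and $R_0(\delta)=\delta$.

**Lemma 8.** *For large $K$, all $1\le h\le K$ and all $j\ge1$,*

$$R_h(\lambda_j/w)\le(j+2)\,R_{h-1}(7\Lambda2^{-j})+3\pi. \tag{9}$$

Iterating (9) gives the main theorem. For comparison, we also cover systems in which close returns cannot occur. Call a system *nonreturning* if, for some $\beta$ and all $K$, the states at distinct times $k,k'<K$ of any run are at least $2^{-\beta K}$ apart. An example is a system with a clock coordinate that starts at one and is halved at each step.

**Theorem 9.** *Under Assumptions 1 and 2, there are deterministic numbers $\eta_K\in(0,1)$ such that, for all large $K$,*

$$\mathbb E\,\Delta_K(\eta_K)\le C\gamma^K,$$

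*and $\log(1/\eta_K)$ is at most:*

*a) $CK\log K$, if $s=1$ and the modes have polynomial growth;*

*b) $CK^2$, if $s=1$;*

*c) $s_1^K$, if $s>1$, for any fixed $s_1>s$;*

*d) $CK$, for any $s\ge1$, if the system is nonreturning.*

*Moreover, almost surely, $\Delta_K(\eta_K)\le K^2\gamma^K$ for all but finitely many $K$.*

To interpret this, take $K$ proportional to $\log(1/\varepsilon)$ in (4). In case a), almost surely and for all small $\varepsilon$, some run has value at least $v^*-\varepsilon$ and clearance at least $\varepsilon^{C\log\log(1/\varepsilon)}$. In case b), the clearance is at least $\varepsilon^{C\log(1/\varepsilon)}$.

### 5.4 Convergence rates

**Theorem 10.** *Under Assumptions 1 and 2, for large budget $n$, the expected loss of MFS is at most:*

*a) $n^{-\kappa/\log\log n}$, if $s=1$ and the modes have polynomial growth;*

*b) $\exp(-\kappa\sqrt{\log n})$, if $s=1$;*

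*c) $(\log n)^{-\kappa}$, if $s>1$, for any fixed $\kappa<\log(1/\gamma)/\log s$;*

*d) $n^{-\kappa}$, for any $s\ge1$, if the system is nonreturning.*

*With the information required in Section 4.2, the same bounds hold for $\mathbb E[B^*-\hat v]$. Almost surely, the loss and $B^*-\hat v$ themselves obey these bounds for all sufficiently large $n$.*

A Borel subset of a Banach space is prevalent if some tight probability measure gives full measure to all of its translates [9]. The nominal guard in Assumption 2 is arbitrary. Thus, for any fixed modes and initial state, the almost sure rates hold on a prevalent set of $C^s$ guards. They also hold for every larger $n$, not only along a subsequence.

## 6 Lower bounds

We now show that the effect of close returns is real. Three nearly collinear points can alternate sides of a guard only if the middle one is displaced enough to overcome the bending of the guard. At spacing $r$, a $C^2$ guard bends by $O(r^2)$. A system can therefore detect a signal of size $r^2$ and record the result at size $r$. Repeating this operation amplifies extremely small signals.

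Fix $J\ge1$ and numbers

$$\frac1{16(J+1)}=r_1\ge r_2\ge\dots\ge r_{J+1}=r_{J+2}>0.$$

The state is $x=(z,\theta,t,y,l)$, with the following coordinates:

- $l=j/(J+1)$ records a *stage* $j\in\{1,\dots,J+1\}$.
- $t=ir_j$ records a *phase* $i\in\{0,1,2,3\}$.
- $y\in[-r_{j+1},r_{j+1}]$ is a signal.
- $z,\theta\in[-1,1]$ are a position and a slope.

The initial state is $(0,0,0,0,1)$. There is one guard, $g(x)=z+b(x)$. The continuous input is scalar, and there are three discrete inputs. Variables that are not mentioned stay unchanged.

- **Load.** Replace $(z,\theta)$ by $(\theta,2c-1)$ and set the phase to 0.
- **Test.** Replace $z$ by $z+\theta r_j+(-1)^iy$, saturated to $[-1,1]$. Increase the phase by one if $(i,\mu)$ is $(0,-1)$, $(1,1)$ or $(2,-1)$. Otherwise set it to 0.
- **Advance.** Set the phase to 0 and, if $j\ge2$, move to stage $j-1$. For $2\le j\le J$, the new signal is $r_j$ if the old phase was 3, and $-r_j$ otherwise. For $j=J+1$, the new signal is $\max\{-r_{J+1},\,r_{J+1}-|c-c^*|\}$.

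The parameter $c^*\in[0,1]$ is hidden from the planner. The reward is $r_1$ at stage 1, phase 3, and zero elsewhere.

**Lemma 11.** *This system satisfies Assumption 1 with $L_f=4$ and $L_\rho=1$, and has $\Gamma_K\le3K+1$. Suppose that $|b|\le1/4$, $\operatorname{Lip}(b)\le1/4$, and*

$$|b(x+e)-2b(x)+b(x-e)|\le r_{j+1}\quad\text{whenever }\|e\|=r_j,\ j\le J. \tag{10}$$

*Then $v^*\ge\gamma^{6J}r_1$. Moreover, a sequence has value zero unless its first Advance uses an input with $|c-c^*|<2r_{J+1}$.*

In the next theorem, a planner may be randomized, may know $g$ exactly, and may query any mode at any state.

**Theorem 12.** *Fix $\gamma$. Consider the systems that satisfy Assumption 1 with $m=5$, $q=G=1$, $p=2$, $L_f=4$, $L_\rho=1$ and $\Gamma_K\le3K+1$, and whose nominal guard is the first state coordinate. For every planner and every large $n$, one of these systems gives an expected loss of at least:*

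*(i) $n^{-C/\log\log n}$, under Assumption 2 with $s=1$;*

*(ii) $(\log n)^{-C}$, under Assumption 2 with $s>1$, for any fixed $C>6\log(1/\gamma)/\log\min(s,2)$;*

*(iii) $\gamma^6/64$, if $b$ is drawn from any distribution on affine functions with $|b|\le1/4$.*

The hard system may depend on $n$, as usual for minimax bounds. Parts (i) and (ii) match parts a) and c) of Theorem 10 up to the constant in the exponent. For $1<s\le2$, the limiting exponents differ by a factor of six. Part (iii) includes $b=0$. It also shows that varying only the position and orientation of a flat guard does not suffice.

## 7 Conclusions

Planning with state-triggered switching admits convergence rates for almost every guard, provided that the state space is bounded and the modes are Lipschitz. Clearance then follows from optimality and does not have to be assumed. The achievable rate depends sharply on the smoothness of the guard perturbation.

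Two questions remain open. The first is whether the nearly polynomial rate for $s=1$ extends to modes with exponential error growth. The second is whether perturbing the dynamics as well removes the logarithmic barrier for smooth guards.

# Supplementary material

## List of main notations

| Symbol | Meaning |
|---|---|
| $g,\ g^0,\ b$ | guard, nominal guard, perturbation |
| $s,\ \lambda_j$ | smoothness of $b$, amplitude of layer $j$ |
| $n,\ H,\ K$ | budget, search resolution, horizon used in the analysis |
| $\Gamma_K$ | error growth over $K$ steps |
| $V_K,\ \Delta_K$ | best value at a given clearance, clearance gap |
| $W,\ \tau,\ \operatorname{cl}$ | value, defect and clearance of a graph |
| $\Lambda,\ \Phi_h,\ R_h$ | price of a defect, optimum over $h$ nodes, its sensitivity |
| $w$ | bound on the number of coefficients of one layer that affect a graph |
| $\Omega,\ \pi$ | event of bounded coefficients, error term for its complement |

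## Proofs

The suprema defining $V_K$, $\Phi_h$ and $F$ use strict inequalities. They are therefore lower semicontinuous in the guard, and hence measurable.

### Proof of Lemma 4

Take a run of length $K'\le K$ and either of the two searches. Suppose that the search uses mode $\mu_k$ at every state within distance $E_K$ of $x_k$, for all $k<K'$. Define $e_0=0$ and $e_{k+1}=L_f(e_k+2^{-H})+2^{-H}$. Then

$$e_k+2^{-H}\le(L_f+2)^k2^{-H}\le E_K.$$

We claim that at each depth $k\le K'$ the search keeps a node within $e_k$ of $x_k$, whose value is at least

$$\sum_{t<k}\gamma^t\big(\rho_{\mu_t}(x_t,u_t)-L_\rho E_K\big).$$

This holds at depth zero. Given such a node at depth $k$, apply mode $\mu_k$, discrete input $d_k$, and the continuous grid input nearest to $c_k$. The reward differs from that of the run by at most $L_\rho E_K$, and the child is within $L_f(e_k+2^{-H})$ of $x_{k+1}$. The node kept in the same cube is within $2^{-H}$ of this child and has at least its value. This proves the claim.

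For MFS, the claim applies to every run with clearance greater than $\eta$. The best value is nondecreasing with depth, so

$$\hat v\ge V_K(\eta)-\frac{L_\rho E_K}{1-\gamma}.$$

For the optimistic search, the claim applies to the first $K$ steps of every true trajectory, which gives $v^*\le B_K$. The nodes of that search are runs with clearance at least $-\operatorname{Lip}(g)E_K>-\eta$, so $\bar v_K\le V_K(-\eta)$. Finally, $\hat v\le v(\hat{\mathbf u})$ because rewards are nonnegative. Combining these inequalities proves the lemma. □

### Proof of Lemma 6

Let $W_i$ be the value of the path that starts at node $i$, and let $W_\bot=0$. Name the two given nodes $a,a'$ so that $W_a\ge W_{a'}$. Delete $a'$ and redirect to $a$ every arrow that pointed to it. If $a'$ was the start node, make $a$ the start node.

The defect increases by at most $r$. The clearance is now a minimum over fewer nodes, so it does not decrease. If $\nu'$ is the new successor map, every remaining node satisfies

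$$W_i\le\rho_{\mu_i}(y_i,u_i)+\gamma W_{\nu'(i)}.$$

Iterate this inequality along the new path. Since $\gamma<1$, the new value from $i$ is at least $W_i$. This applies in particular to the new start node, whose old value is at least $W_{i_0}$. □

### Proof of Lemma 7

List the coefficients of layer $j$ as $\xi_1,\dots,\xi_N$. For each graph define a vector $e^\omega\in\{-1,0,1\}^N$ as follows. The entry for the coefficient $\xi_{\ell,j,\alpha}$ is $\mu_{i,\ell}$ if $\psi(2^jy_i-\alpha)>0$ for some node $i$, and zero otherwise. Two nodes in the same bump are less than $2^{1-j}$ apart, so they have the same mode. Thus $e^\omega$ is well defined. Each node lies in at most $2^m$ bumps, so $e^\omega$ has at most $w$ nonzero entries.

Let $O_\omega=\{\xi:\operatorname{cl}(\omega)>t_\omega\}$. Its indicator is nondecreasing in $\xi_k$ if $e^\omega_k=1$, nonincreasing if $e^\omega_k=-1$, and independent of $\xi_k$ otherwise. Put $t=\delta/\lambda_j$. Since the bumps sum to one, adding $te^\omega$ to $\xi$ increases the clearance of $\omega$ by exactly $\delta$. Hence

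$$F(\delta)=\sup\{a_\omega:\xi+te^\omega\in O_\omega\}.$$

We remove this shift one coordinate at a time. Define $Z_k$ by the same supremum with two changes. Only the coordinates after the $k$-th are shifted. Also, $a_\omega$ is multiplied by $e^t$ for each nonzero entry among $e^\omega_1,\dots,e^\omega_k$. Then $Z_0=F(\delta)$ and $Z_N\le e^{wt}F(0)$.

Fix all coordinates except $\xi_k$, and group the graphs according to $e^\omega_k$. This gives

$$Z_{k-1}=\max\{\varphi_0,\ \varphi_+(\xi_k+t),\ \varphi_-(\xi_k-t)\},\qquad Z_k=\max\{\varphi_0,\ e^t\varphi(\xi_k)\}.$$

Here $\varphi_0\ge0$ is constant, $\varphi_+$ is nondecreasing, $\varphi_-$ is nonincreasing, and $\varphi=\max(\varphi_+,\varphi_-)$.

For $y\ge\varphi_0$, the sets $\{\varphi_+>y\}$ and $\{\varphi_->y\}$ are a right and a left half-line, each possibly empty or all of $\mathbb R$. If they intersect, they cover $\mathbb R$. Otherwise they are disjoint, and translating either one by $t$ multiplies its probability by at most $e^t$. In both cases,

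$$\mathbb P(Z_{k-1}>y)\le e^t\,\mathbb P(\varphi(\xi_k)>y).$$

Integrating over $y\ge\varphi_0$ gives

$$\mathbb EZ_{k-1}\le\varphi_0+e^t\,\mathbb E(\varphi-\varphi_0)_+\le\varphi_0+\mathbb E(e^t\varphi-\varphi_0)_+=\mathbb EZ_k.$$

Therefore $\mathbb EF(0)\ge e^{-wt}\,\mathbb EF(\delta)$. Inequality (5) follows from $1-e^{-wt}\le wt$. □

### Proof of Lemma 8

Fix $\eta$, and put $\delta=\lambda_j/w$ and $R=R_{h-1}(7\Lambda2^{-j})$. Note that $\delta\le\Lambda2^{-j}\le R$.

*Classes of graphs.* Divide the graphs with at most $h$ nodes into $j+1$ classes:

- Class 1 has separation at least 1.
- Class $l$, for $2\le l\le j$, has separation in $[2^{1-l},2^{2-l})$.
- Class $j+1$ has separation below $2^{1-j}$.

Let $F_l$ be the supremum (8) restricted to class $l$, so that $\Phi_h=\max_lF_l$. For every $l\le j+1$ and every $\eta'$,

$$F_l(\eta')\le\Phi_{h-1}(\eta'+4\Lambda2^{-l})+4\Lambda2^{-l}. \tag{11}$$

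For $l\ge2$, this follows from Lemma 6 with $r<4\cdot2^{-l}$. For $l=1$, it holds because $F_1\le1/(1-\gamma)\le\Lambda$.

*Baselines.* For $l\le j$, let $A_l$ be the quantity $\Phi_{h-1}(\eta-\Lambda2^{-l})$, computed for the guard with layer $l$ deleted. Then $A_l$ does not depend on that layer. On $\Omega$ the layer is bounded by $\Lambda2^{-l}$, so

$$\Phi_{h-1}(\eta-2\Lambda2^{-l})\le A_l\le\Phi_{h-1}(\eta)\le\Phi_h(\eta). \tag{12}$$

Define the nonnegative variables

$$D_l=(F_l(\eta+\delta)-A_l)_+-(F_l(\eta)-A_l)_+,\qquad l\le j,$$

$$D_{j+1}=(F_{j+1}(\eta+\delta)-\Phi_{h-1}(\eta))_+ .$$

On $\Omega$ we have $\Phi_h(\eta)\ge\max(F_l(\eta),A_l)$ for $l\le j$, and hence $F_l(\eta+\delta)-\Phi_h(\eta)\le D_l$. The same inequality holds for $l=j+1$. Therefore

$$\mathbb E[\Phi_h(\eta+\delta)-\Phi_h(\eta)]\le\pi+\sum_{l=1}^{j+1}\mathbb ED_l. \tag{13}$$

*The classes $l\le j$.* By (11), (12) and $\delta\le\Lambda2^{-l}$, on $\Omega$ we have

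$$(F_l(\eta+\delta)-A_l)_+\le\Phi_{h-1}(\eta+5\Lambda2^{-l})-\Phi_{h-1}(\eta-2\Lambda2^{-l})+4\Lambda2^{-l}.$$

The right side is nonnegative everywhere, and the left side never exceeds $1/(1-\gamma)$. Taking expectations and using subadditivity,

$$\mathbb E(F_l(\eta+\delta)-A_l)_+\le R_{h-1}(7\Lambda2^{-l})+\pi\le2^{j-l}R+\pi.$$

Now apply Lemma 7 to class $l$ and layer $l$, with weights $(W-\Lambda\tau-A_l)_+$ and thresholds $\Lambda\tau-\eta$. Then average over the other layers. Since $w\delta/\lambda_l=\lambda_j/\lambda_l\le2^{l-j}$, we obtain

$$\mathbb ED_l\le2^{l-j}(2^{j-l}R+\pi)=R+2^{l-j}\pi.$$

*The last class.* By (11),

$$D_{j+1}\le\Phi_{h-1}(\eta+3\Lambda2^{-j})-\Phi_{h-1}(\eta)+2\Lambda2^{-j},$$

so $\mathbb ED_{j+1}\le R$.

The right side of (13) is thus at most $(j+1)R+3\pi$, for every $\eta$. Adding $\delta\le R$ gives (9). □

### Proof of Theorem 9

*From graphs to runs.* A run is a graph with zero defect, so $V_K(-\eta)\le\Phi_K(\eta)$.

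Conversely, take a graph with $\operatorname{cl}>\Lambda\tau+\eta$. Starting from $x_0$, apply the actions and modes along its path. Stop at $\bot$ or after $K$ steps, whichever comes first. At time $k<K$, the resulting run differs from the path through $k+1$ errors of size at most $\tau$. Each error is amplified by at most $\Gamma_K$, so the two states are at most $K\Gamma_K\tau$ apart. On $\Omega$, (7) shows that the run has clearance greater than $\eta$ and value at least $W-\Lambda\tau-\gamma^K/(1-\gamma)$.

Hence $\Phi_K(-\eta)\le V_K(\eta)+\gamma^K/(1-\gamma)$ on $\Omega$, and

$$\mathbb E\Delta_K(\eta)\le R_K(2\eta)+\frac{\gamma^K}{1-\gamma}+\pi. \tag{14}$$

*Iteration.* Let $a=\lceil\log_2(7\Lambda)\rceil$. From a positive integer $N_0$, define

$$j_h=N_{h-1}+a,\qquad N_h=\big\lceil s\,j_h+3\log_2j_h+\log_2(w/\sigma)\big\rceil .$$

Then $7\Lambda2^{-j_h}\le2^{-N_{h-1}}$, $2^{-N_h}\le\lambda_{j_h}/w$, and $j_h+2\le N_h\le N_K$. Lemma 8 gives

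$$R_h(2^{-N_h})\le N_K\,R_{h-1}(2^{-N_{h-1}})+3\pi,$$

and consequently

$$R_K(2^{-N_K})\le N_K^K\,(2^{-N_0}+3K\pi). \tag{15}$$

We take $\eta_K=2^{-N_K-1}$. By (14), it remains to choose $N_0$ so that the right side of (15) is at most $\gamma^K$, and to bound $N_K$.

*Cases a) and b).* Take $N_0=\lceil4K\log_2K\rceil$. We have $a=O(\log K)$ in case a) and $a=O(K)$ in case b). As long as $N_{h-1}\le K^3$, the increment $N_h-N_{h-1}$ is at most $a+O(\log K)$. By induction, for large $K$ the whole sequence stays below $K^3$. Thus $N_K=O(K\log K)$ in case a) and $N_K=O(K^2)$ in case b). By (6), the right side of (15) is at most

$$K^{3K}\big(K^{-4K}+CKe^{-K^3}\big)\le\gamma^K.$$

*Case c).* Take $N_0=K^3$ and fix $s_2\in(s,s_1)$. Since $a=O(K)$, for large $K$ we have $N_h\le s_2N_{h-1}$ for all $h$. Hence $N_K+1\le K^3s_2^K+1\le s_1^K$. It follows that $N_K^K=e^{O(K^2)}$, and the right side of (15) is again at most $\gamma^K$.

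*Case d).* Let $j=\lceil\beta K\rceil+1$. Every run of length at most $K$ has separation at least $2^{1-j}$. Apply Lemma 7 to these runs, with their values as weights, threshold $\eta$ and $\delta=2\eta$. This gives

$$\mathbb E\Delta_K(\eta)\le\frac{2w\eta}{\lambda_j(1-\gamma)}.$$

Take $\eta_K=\gamma^K\lambda_j/w$, for which $\log(1/\eta_K)=O(K)$.

In all four cases, Markov's inequality gives $\mathbb P(\Delta_K(\eta_K)>K^2\gamma^K)\le C/K^2$. The Borel–Cantelli lemma proves the last assertion. □

### Proof of Theorem 10

Suppose that $K$ is large and

$$H\ge\log_2(1/\eta_K)+K\log_2\frac{L_f+2}{\gamma}. \tag{16}$$

Then $K\le H$ and $E_K\le\eta_K\gamma^K$. On $\Omega$ we have $\operatorname{Lip}(g)E_K\le CK^3\gamma^K\eta_K<\eta_K$. Lemma 4 gives

$$v^*-v(\hat{\mathbf u})\le B^*-\hat v\le\Delta_K(\eta_K)+C\gamma^K. \tag{17}$$

This bounds the loss whether or not $B^*$ is actually computed. Outside $\Omega$, both the loss and $B^*-\hat v$ are bounded by a constant. By (6) and Theorem 9, both have expectation at most $C\gamma^K$.

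Since $H\ge\kappa\log n$, condition (16) holds for large $n$ when $K$ is the integer part of:

- $\kappa'\log n/\log\log n$ in case a);
- $\kappa'\sqrt{\log n}$ in case b);
- $\log\log n/\log s_3$ in case c), for any $s_3>s_1>s$;
- $\kappa'\log n$ in case d).

Here $\kappa'$ is a small enough constant. Substitution gives the four expected rates.

Now take a Lipschitz guard for which the last assertion of Theorem 9 holds. For large $K$ we have $\operatorname{Lip}(g)\gamma^K<1$, so (17) applies, and its right side is at most $CK^2\gamma^K$. The factor $CK^2$ is absorbed by an arbitrarily small decrease of $\kappa$. This proves the almost sure rates.

Finally, the nominal guard affects only how large $K$ must be, and not the definition of $\eta_K$. The guards that satisfy $\Delta_K(\eta_K)\le K^2\gamma^K$ eventually therefore form a single Borel subset of $C^s$. The law of $b$ is tight and gives full measure to every translate of this set, so the set is prevalent. □

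### Proof of Lemma 11

*Regularity.* Two states with different rewards are at least $r_1$ apart, so $L_\rho=1$. The dynamics are 2-Lipschitz in $c$. Now apply the same actions and modes to two states at distance $D$. The differences in $\theta$ and in $l$ never increase. There are three cases.

1. The initial stages differ. Then $D\ge16r_1$. At all times the differences in $t$ and in $y$ are at most $D$, and the two increments of $z$ in any Test differ by at most $4r_1\le D$.
2. The initial stages and phases agree. Then they agree forever, and the difference in $y$ stays at most $D$. The increments of $z$ differ by at most $2D$.
3. The initial stages both equal $j$, but the phases differ. Then $D\ge r_j$. The phases agree after the first Load or Advance at the latest, and they agree from then on. The difference in $t$ is thus always at most $3r_j$, and that in $y$ at most $2r_j$. The increments of $z$ differ by at most $r_1D+2r_j\le3D$.

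Saturation does not increase differences, and a Load resets the difference in $z$ to at most $D$. After $k\ge1$ steps the distance is therefore at most $(3k+1)D$. This gives $\Gamma_K\le3K+1$ and $L_f=4$.

*One stage.* Consider a stage $j\le J$, and write $r=r_j$ and $r'=r_{j+1}$. Reaching phase 3 requires three consecutive Tests from phase 0, in modes $-1,1,-1$. Since $|b|\le1/4$ and each Test moves $z$ by at most $2r_1\le1/16$, such sign changes occur far from saturation. The three Tests thus take place at

$$P_0=(z,\theta,0,y,l),\quad P_1=(z+\theta r+y,\theta,r,y,l),\quad P_2=(z+2\theta r,\theta,2r,y,l).$$

The midpoint of $P_0$ and $P_2$ is at distance $r$ from both. It differs from $P_1$ only by $y$ in the first coordinate. From (10) and $\operatorname{Lip}(b)\le1/4$,

$$g(P_1)=\frac{g(P_0)+g(P_2)}2+\zeta y+\chi,\qquad \zeta\in[3/4,5/4],\quad|\chi|\le r'/2. \tag{18}$$

If $y=-r'$ and $g(P_0),g(P_2)<0$, then (18) gives $g(P_1)<0$. So phase 3 cannot be reached.

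If $y=r'$, consider the continuous map

$$(z,\theta)\mapsto\Big(-\frac{r'}8-b(P_0),\ \frac{b(P_0)-b(P_2)}{2r}\Big).$$

It sends $[-1/2,1/2]^2$ into itself, so it has a fixed point by Brouwer's theorem. At this point $g(P_0)=g(P_2)=-r'/8$, and (18) gives $g(P_1)\ge r'/8$. Two Loads install this pair $(z,\theta)$, and three Tests then reach phase 3.

*All stages.* Begin with an Advance using $c=c^*$, which sets $y=r_{J+1}$. At each stage, reach phase 3 in five steps and then Advance, which passes the positive signal to the next stage. The reward $r_1$ is received at time $6J$, so $v^*\ge\gamma^{6J}r_1$.

If instead the first Advance has $|c-c^*|\ge2r_{J+1}$, the signal is $-r_{J+1}$. By induction, phase 3 is unreachable at every later stage, and the value is zero. A sequence without any Advance also has value zero. □

### Proof of Theorem 12

*Hiding the parameter.* Suppose that

$$r_{J+1}\le\frac1{8(n+1)}. \tag{19}$$

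Choose $2(n+1)$ values of $c^*$ whose open intervals of radius $2r_{J+1}$ are disjoint. Fix a perturbation $b$ that satisfies the conditions of Lemma 11, and fix the random choices of the planner.

Run the planner on the reference system in which an Advance from stage $J+1$ always produces the signal $-r_{J+1}$. Its $n$ queries and the first Advance of its output touch at most $n+1$ of the intervals. For every other value of $c^*$, the planner receives the same answers and returns the same sequence. By Lemma 11, that sequence has value zero.

The loss averaged over $c^*$ is therefore at least $\gamma^{6J}r_1/2$. Averaging also over $b$ and the random choices of the planner, some fixed $c^*$ has expected loss at least

$$\frac{\gamma^{6J}}{32(J+1)}\ \mathbb P(b\text{ satisfies the conditions of Lemma 11}). \tag{20}$$

*Part (iii).* An affine function bounded by $1/4$ on the cube is $1/4$-Lipschitz, and its second differences vanish. Take $J=1$ and choose $r_2$ to satisfy (19). Then (20) equals $\gamma^6/64$.

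*An event of positive probability.* Under Assumption 2, fix $T$ so large that, with positive probability, every coefficient of every layer $j$ is at most $Tj$ in absolute value. Choose $j_0$ so that, under this bound, the layers $j\ge j_0$ contribute at most $1/8$ to both $\sup|b|$ and $\operatorname{Lip}(b)$. Independently, and with positive probability, the finitely many earlier coefficients are at most $T$ and also contribute at most $1/8$ to both.

This defines an event whose probability is positive and does not depend on $n$. On it, $|b|\le1/4$ and $\operatorname{Lip}(b)\le1/4$. Moreover, every second difference of $b$ with step $r$ is at most

$$C\sum_{j\ge1}j^{-2}2^{-sj}\min(1,4^jr^2). \tag{21}$$

*Part (i).* For $s=1$, splitting (21) where $2^{-j}$ crosses $r$ bounds it by $Cr/\log^2(1/r)$. Set $r_{j+1}=r_j/\log(1/r_j)$. For large $J$, the number $r_1$ is small enough that (10) holds.

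Each step divides $r_j$ by more than $e$, so $\log(1/r_j)\ge j$ and $r_{J+1}\le1/J!$. Thus (19) holds with $J=O(\log n/\log\log n)$. The bound (20) is then at least $n^{-C/\log\log n}$.

*Part (ii).* Let $\bar s=\min(s,2)$. Since $\min(1,4^jr^2)\le(2^jr)^{\bar s}$, the sum (21) is at most $Cr^{\bar s}$. Fix $s'\in(1,\bar s)$ and set $r_{j+1}=r_j^{s'}$. Again (10) holds for large $J$.

Now $\log(1/r_{J+1})\ge(s')^J$, so (19) holds with $J=\log\log n/\log s'+O(1)$. The bound (20) is then

$$(\log n)^{-6\log(1/\gamma)/\log s'-o(1)}.$$

Taking $s'$ close to $\bar s$ completes the proof. □
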